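\documentclass[11pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cF}{\mathcal F}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{A Short Proof of Asymptotic Normality\\ for Optimal Value Inference in Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
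\maketitle

\begin{abstract}
We give a short proof of the main theorem of Lu, Lee, Ao, Simchi-Levi and Lu (2026). The theorem states that a debiased estimator of the optimal average reward in a finite Markov decision process is asymptotically normal, under fixed or diverging horizons and time-varying behavior policies. Our proof rests on a four-term identity for the orthogonal score, which bounds the effect of the estimated nuisances on every data set. One variance bound and one characteristic function calculation then cover both horizon regimes. The argument requires no fixed-point theorem, no conditioning on training samples, and no external central limit theorem. It also shows that the theorem holds without sample splitting, and hence for a single long trajectory.
\end{abstract}

\paragraph{Keywords:} Average reward, optimal value inference, Neyman orthogonality, sample splitting, central limit theorem.

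\section{Introduction}\label{sec:intro}

Pricing platforms, inventory systems and software agents all record long sequences of states, actions and rewards. The policy that produced these records is seldom optimal, and it often changes while they are being collected. An operator who is considering a better policy would like a confidence interval for the best attainable long-run reward $J^*$. Such an interval is hard to construct, because $J^*$ need not be a differentiable function of the environment when optimal actions are tied.

\citet{lu2026} solve this problem for finite Markov decision processes (MDPs). They replace the maximum in the Bellman equation by a softmax average and correct the resulting value estimate with an adjoint weight. Their main theorem, ``Inference under fixed and diverging horizons'', establishes asymptotic normality at rate $\sqrt{NH}$ from $N$ trajectories of length $H$. Its proof, the only one we know, depends on more than twenty auxiliary statements and treats fixed and diverging $H$ by different methods. In this paper we prove the same theorem by a much shorter route.

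The key idea is to bound the effect of the estimated nuisances before taking any expectation over the data. The error in the score splits exactly into two parts. The first is a linear combination of finitely many nonrandom centered functions of a transition, with coefficients no larger than a multiple of the nuisance errors. The second is of second order at every point. It therefore does not matter how the nuisance estimates depend on the sample. The proof is simplified in three places.

\medskip
\noindent{\bf One identity in place of the cross-fitting analysis.}
The original proof conditions on the training folds and works on an event where the estimates are bounded. For diverging $H$, it also separates the nuisance fluctuation into martingale and predictable parts along a filtration built for each fold. Identity~\eqref{eq:key} replaces all of these steps. It yields a finite-sample expansion that holds for arbitrary nuisance estimates.

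\medskip
\noindent{\bf One limit argument for both horizon regimes.}
The original proof uses Lindeberg's theorem for fixed $H$. For diverging $H$ it analyzes two quadratic variations and applies the theorem of \citet{mcleish1974}. A fixed horizon satisfies the mixing condition automatically, so we treat the regimes together and compute the limiting characteristic function directly.

\medskip
\noindent{\bf One inverse bound for the population objects.}
The original proof obtains the smoothed Bellman solution from Brouwer's theorem, the adjoint weight from a null-space argument, and a bound on that weight from a further duality argument. We read all three off the inverse of the linearized Bellman map.

\subsection{Related Work}

\paragraph{Smoothing and optimal value inference.}
\citet{luedtke2016} study inference when the optimal treatment is not unique, and \citet{whitehouse2025} approach that problem by softmax smoothing. The closest work is \citet{lu2026}, to whom the estimator, the assumptions and the theorem are due. We keep four of their ideas: the entropy bound for the softmax derivative, the compactness argument for a uniform inverse, the secant comparison that controls the smoothing bias, and the first-order cancellation by the adjoint weight. Each is proved in full below. A bound like our Lemma~\ref{lem:variance} appears in their Appendix~G.1, where it is used for nuisance estimation and not for the inference theorem.

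\paragraph{Debiasing without sample splitting.}
It is classical that sample splitting can be avoided when the estimated score ranges over a small class of functions; see \citet[Chapter~19]{vaart1998} and the discussion in \citet{chernozhukov2018}. \citet{chen2022} avoid it through algorithmic stability. Our expansion applies the classical principle to a finite-dimensional linear class, with constants that are uniform in the smoothing parameter.

\paragraph{Limit theorems for controlled Markov chains.}
\citet{zhu2024} and \citet{su2025} derive central limit theorems for count-based plug-in estimators in finite MDPs. Those results concern unsmoothed values, and they do not cover the estimator studied here. In our limit argument we divide by a product of conditional characteristic functions. This is a standard device, associated with the principle of conditioning \citep{jakubowski1986}. Our existence argument is an elementary case of the global inversion theorem of \citet{hadamard1906}.

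\paragraph{Paper organization.}
Section~\ref{sec:setup} describes the model, and Section~\ref{sec:bellman} solves the smoothed Bellman equation. Section~\ref{sec:inference} states the finite-sample expansion and the main theorem. Section~\ref{sec:nuisance} records a by-product on nuisance estimation, and Section~\ref{sec:discussion} discusses the scope of the method. The complete proof of the main theorem is in Appendices~\ref{app:bellman} and~\ref{app:inference}.

\section{Problem Setup}\label{sec:setup}

Let $\cS$ and $\cA$ be finite sets of states and actions, and put $\cX=\cS\times\cA$. A trajectory consists of the transitions
\[
Z_t=(X_t,R_{t+1},S_{t+1}),\qquad X_t=(S_t,A_t),\qquad t=0,\ldots,H-1.
\]
Given the history up to $S_t$, the action $A_t$ is drawn from a behavior rule $\pi_t^b(\cdot\mid S_t)$, which may vary with $t$. Given the history up to $A_t$, the pair $(R_{t+1},S_{t+1})$ is drawn from a fixed environment law that depends only on $X_t$. For a generic transition $Z=(X,R,S')$, write $R^*(x)=\EE[R\mid X=x]$ and $(Ph)(x)=\EE[h(S')\mid X=x]$.

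The data are $N$ independent and identically distributed trajectories $(Z_{i,t})_{0\le t<H}$, $1\le i\le N$. Set $n=NH$, and define the empirical and pooled averages
\[
\Pn f=\frac1n\sum_{i=1}^N\sum_{t=0}^{H-1}f(Z_{i,t}),
\qquad
\bar Pf=\frac1H\sum_{t=0}^{H-1}\EE f(Z_t).
\]
If $f$ involves estimated quantities, they are held fixed in $\bar Pf$. Under $\bar P$, the conditional law of $(R,S')$ given $X$ is still the environment law. The laws of $X$ and $S'$ under $\bar P$ are denoted by $\bar\mu$ and $\bar\nu$.

\begin{assumption}[Irreducibility]\label{ass:irr}
Every stationary Markov policy induces an irreducible chain on $\cS$.
\end{assumption}

\begin{assumption}[Bounded rewards]\label{ass:bdd}
The rewards take values in a fixed bounded interval.
\end{assumption}

Let $J^*$ be the largest long-run average reward of a stationary Markov policy. Under these assumptions the classical optimality equation holds: some $h\colon\cS\to\RR$ satisfies $J^*+h(s)=\max_a(R^*+Ph)(s,a)$ for all $s$ \citep[Section~8.4]{puterman1994}. Define the anchored space $\cQ=\{Q\in\RR^{\cX}:\sum_xQ(x)=0\}$. Centering the function $R^*-J^*+Ph$ gives $Q^*\in\cQ$ with
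\begin{equation}\label{eq:opt}
J^*+Q^*=R^*+PV^*,\qquad V^*(s)=\max_aQ^*(s,a).
\end{equation}
We use no other property of $(Q^*,J^*)$. Let $\Gamma$ be the smallest positive value of $V^*(s)-Q^*(s,a)$. If there is no positive value, set $\Gamma=\infty$, with the convention $e^{-\infty}=0$.

Limits are taken along a deterministic sequence of triples $(N,H,\beta)$, where $\beta>0$ is the smoothing parameter introduced next. The behavior rules may change along this sequence. The letter $C$ denotes finite constants that do not depend on $N$, $H$, $\beta$ or the data.

\section{Self-Induced Bellman Equation}\label{sec:bellman}

For $Q\in\RR^{\cX}$, define the softmax policy and the smoothed value by
\[
\pi_{\beta,Q}(a\mid s)=\frac{e^{\beta Q(s,a)}}{\sum_be^{\beta Q(s,b)}},
\qquad
V_\beta(Q)(s)=\sum_a\pi_{\beta,Q}(a\mid s)Q(s,a).
\]
The space $\Theta=\cQ\times\RR$ has dimension $|\cX|$, and we give it the norm $\|(q,j)\|=\|q\|_\infty+|j|$. The self-induced Bellman equation of \citet{lu2026} asks for $(Q_\beta,J_\beta)\in\Theta$ such that
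\begin{equation}\label{eq:self}
F_\beta(Q_\beta,J_\beta)=R^*,
\qquad\text{where}\quad
F_\beta(Q,J)=J+Q-PV_\beta(Q).
\end{equation}

Put $C_{\cA}=1+2\log|\cA|$. An operator $(Dq)(s)=\sum_aw_s(a)q(s,a)$ is \emph{allowable} if $\sum_aw_s(a)=1$ and $\sum_a|w_s(a)|\le C_{\cA}$ for all $s$. Let $D_{\beta,Q}$ be the operator with weights
\[
w_s(a)=\pi_{\beta,Q}(a\mid s)\bigl[1+\beta\{Q(s,a)-V_\beta(Q)(s)\}\bigr].
\]

\begin{lemma}[Softmax derivatives]\label{lem:softmax}
The derivative of $V_\beta$ at $Q$ is $D_{\beta,Q}$. This operator is allowable, and the map $Q\mapsto D_{\beta,Q}$ is $C\beta$-Lipschitz. Consequently, for all $Q,q\in\RR^{\cX}$,
\begin{align}
\|V_\beta(Q+q)-V_\beta(Q)\|_\infty&\le C_{\cA}\|q\|_\infty,\label{eq:lip}\\
\|V_\beta(Q+q)-V_\beta(Q)-D_{\beta,Q}\,q\|_\infty&\le C\beta\|q\|_\infty^2.\label{eq:taylor}
\end{align}
\end{lemma}

Softmax Bellman equations can have several solutions \citep{asadi2017}. The identification condition of \citet{lu2026} excludes this.

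\begin{assumption}[Identification]\label{ass:id}
For every allowable $D$, the linear map $L_D(q,j)=j+q-PDq$ is injective on $\Theta$.
\end{assumption}

\begin{proposition}[Inversion of the Bellman map]\label{prop:bellman}
Suppose Assumptions~\ref{ass:irr}--\ref{ass:id} hold. For every allowable $D$, the map $L_D\colon\Theta\to\RR^{\cX}$ is invertible, and
\begin{equation}\label{eq:inverse}
\|\theta\|\le C\|L_D\theta\|_\infty,\qquad\theta\in\Theta,
\end{equation}
with $C$ independent of $D$. For every $\beta>0$, equation~\eqref{eq:self} has exactly one solution in $\Theta$, and
\begin{equation}\label{eq:bias}
\|Q_\beta-Q^*\|_\infty+|J_\beta-J^*|+\|V_\beta(Q_\beta)-V^*\|_\infty\le Ce^{-\beta\Gamma}.
\end{equation}
\end{proposition}

Letting $\beta\to\infty$ in \eqref{eq:bias} shows that \eqref{eq:opt} determines $Q^*\in\cQ$. Thus our $Q^*$ and $\Gamma$ coincide with those of \citet{lu2026}.

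\section{Inference for the Optimal Value}\label{sec:inference}

\subsection{Adjoint Weights and Orthogonal Scores}

\begin{assumption}[Support]\label{ass:supp}
The numbers $\min_x\bar\mu(x)$ and $\min_s\bar\nu(s)$ are bounded below by a positive constant.
\end{assumption}

\begin{assumption}[Nondegeneracy]\label{ass:var}
We have $v_{\min}^*:=\min_x\Var(R+V^*(S')\mid X=x)>0$.
\end{assumption}

Write $D_\beta=D_{\beta,Q_\beta}$. An \emph{adjoint weight} is a function $\lambda_\beta\in\RR^{\cX}$ with $\bar P[\lambda_\beta(X)]=1$ and $\bar P[\lambda_\beta(X)\{q(X)-(D_\beta q)(S')\}]=0$ for all $q\in\cQ$. Together, these two requirements are equivalent to
\begin{equation}\label{eq:adjoint}
\bar P\bigl[\lambda_\beta(X)\{j+q(X)-(D_\beta q)(S')\}\bigr]=j,\qquad(q,j)\in\Theta.
\end{equation}
Define the Bellman residual, the weighted residual and its variance by
\[
\varepsilon(Z)=R-J_\beta+V_\beta(Q_\beta)(S')-Q_\beta(X),
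\qquad
\xi(Z)=\lambda_\beta(X)\varepsilon(Z),
\qquad
\sigma^2=\bar P\xi^2.
\]
Equation~\eqref{eq:self} says that $\EE[\varepsilon\mid X]=0$.

\begin{proposition}[Adjoint weight and score variance]\label{prop:adjoint}
Under Assumptions~\ref{ass:irr}--\ref{ass:supp}, there is exactly one adjoint weight, and $\|\lambda_\beta\|_\infty+\|\varepsilon\|_\infty\le C$. If Assumption~\ref{ass:var} also holds, there is a constant $C_0$ such that $\sigma^2\ge v_{\min}^*/4$ whenever $\beta\ge C_0/v_{\min}^*$.
\end{proposition}

Fix $K\ge1$, and let $I_1,\ldots,I_K$ be a partition of $\{1,\ldots,N\}$ that does not depend on the data. For each $k$, let $(\widehat J_k,\widehat Q_k,\widehat\lambda_k)$ be an estimate with values in $\RR\times\cQ\times\RR^{\cX}$. The orthogonal score and the debiased estimator are
\begin{align*}
\varphi_\beta(Z;J,Q,\lambda)&=J+\lambda(X)\{R-J+V_\beta(Q)(S')-Q(X)\},\\
\widehat J_\beta&=\frac1n\sum_{k=1}^K\sum_{i\in I_k}\sum_{t=0}^{H-1}\varphi_\beta(Z_{i,t};\widehat J_k,\widehat Q_k,\widehat\lambda_k).
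\end{align*}

\subsection{Theoretical Results on Inference}

Let $j_k=\widehat J_k-J_\beta$, $q_k=\widehat Q_k-Q_\beta$ and $\ell_k=\widehat\lambda_k-\lambda_\beta$. With the norms $\|q\|_{\bar\nu,2}^2=\sum_{s,a}\bar\nu(s)q(s,a)^2$ and $\|\ell\|_{\bar\mu,2}^2=\sum_x\bar\mu(x)\ell(x)^2$, the first- and second-order nuisance errors are
\begin{align*}
r_k&=|j_k|+\|q_k\|_{\bar\nu,2}+\|\ell_k\|_{\bar\mu,2},\\
b_k&=\beta\|q_k\|_{\bar\nu,2}^2+\|\ell_k\|_{\bar\mu,2}\bigl(|j_k|+\|q_k\|_{\bar\nu,2}+\beta\|q_k\|_{\bar\nu,2}^2\bigr).
\end{align*}
Let $\cF$ be the finite list of the nonrandom functions $\one\{X=x\}\varepsilon(Z)$ and $\one\{X=x,S'=s'\}$, where $x\in\cX$ and $s'\in\cS$. Their total sampling error is
\[
W=\sum_{k=1}^K\sum_{f\in\cF}\biggl|\frac1n\sum_{i\in I_k}\sum_{t=0}^{H-1}\{f(Z_{i,t})-\bar Pf\}\biggr|.
\]
This quantity does not involve the nuisance estimates. The following deterministic inequality is the central step of the proof.

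\begin{proposition}[Finite-sample expansion]\label{prop:expansion}
Under Assumptions~\ref{ass:irr}--\ref{ass:supp}, for every data set and all values of the nuisance estimates,
\[
|\widehat J_\beta-J_\beta-\Pn\xi|\le C\Bigl(W\max_kr_k+\max_kb_k\Bigr).
\]
\end{proposition}

The last two assumptions make the right-hand side $o_p(n^{-1/2})$.

\begin{assumption}[Nuisance rates]\label{ass:rate}
We have $\max_kr_k=o_p(1)$ and $\max_kb_k=o_p((NH)^{-1/2})$.
\end{assumption}

\begin{assumption}[Mixing]\label{ass:mix}
Let $\alpha_H(m)$ be the supremum of $|\PP(A\cap B)-\PP(A)\PP(B)|$ over $0\le t\le H-m-1$, $A\in\sigma(X_0,\ldots,X_t)$ and $B\in\sigma(X_{t+m},\ldots,X_{H-1})$. The sums $\sum_{m=1}^{H-1}\alpha_H(m)$ are bounded by a constant.
\end{assumption}

\begin{theorem}[Inference under fixed and diverging horizons]\label{thm:clt}
Suppose Assumptions~\ref{ass:irr}--\ref{ass:rate} hold and $\beta\ge C_0/v_{\min}^*$. Suppose also that either
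\begin{enumerate}[label=(\roman*)]
\item $H$ is fixed and $N\to\infty$, or
\item $H\to\infty$ and Assumption~\ref{ass:mix} holds.
\end{enumerate}
Then
\[
\frac{\sqrt{NH}\,(\widehat J_\beta-J_\beta)}{\sigma}\xrightarrow{d}N(0,1).
\]
If in addition $\sqrt{NH}\,e^{-\beta\Gamma}\to0$, then
\[
\frac{\sqrt{NH}\,(\widehat J_\beta-J^*)}{\sigma}\xrightarrow{d}N(0,1).
\]
\end{theorem}

\begin{remark}
The main theorem of \citet[Section~4.2]{lu2026} is the special case in which $K\ge2$, the folds have comparable sizes, and the $k$th nuisance estimate is trained outside $I_k$. Their fixed-horizon condition $\max_kb_k=o_p(N^{-1/2})$ is the rate in Assumption~\ref{ass:rate} when $H$ is fixed. Theorem~\ref{thm:clt} also allows $K=1$, with the nuisances fitted on the full sample. In regime~(ii) it therefore allows $N=1$.
\end{remark}

To obtain a confidence interval, set $\widehat\xi_{i,t}=\varphi_\beta(Z_{i,t};\widehat J_k,\widehat Q_k,\widehat\lambda_k)-\widehat J_k$ for $i\in I_k$, and let $\widehat\sigma^2=n^{-1}\sum_{i,t}\widehat\xi_{i,t}^{\,2}$.

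\begin{corollary}\label{cor:student}
Under the conditions of Theorem~\ref{thm:clt}, $\widehat\sigma/\sigma\to1$ in probability. Hence both conclusions of the theorem remain true with $\widehat\sigma$ in place of $\sigma$.
\end{corollary}

\section{Nuisance Estimation}\label{sec:nuisance}

This section is not used in the proof of Theorem~\ref{thm:clt}. It shows that the inverse bound \eqref{eq:inverse} also shortens the analysis of the adjoint weight estimator of \citet[Section~5.2]{lu2026}. Given an estimate $\widehat Q$, put $\widehat D=D_{\beta,\widehat Q}$ and $\|q\|_\tau^2=\Pn[q(X)^2]+(n|\cX|)^{-1}\sum_xq(x)^2$. Their estimator $\widehat\lambda$ minimizes
\[
\widehat G(\lambda)=\sup_{q\in\cQ}\Bigl\{2\Pn\bigl[\lambda(X)\{q(X)-(\widehat Dq)(S')\}\bigr]-\|q\|_\tau^2\Bigr\}+(\Pn\lambda-1)^2
\]
over a fixed ball $\{\|\lambda\|_\infty\le B\}$ that contains $\lambda_\beta$.

\begin{proposition}[Adjoint weight estimation]\label{prop:weight}
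Suppose Assumptions~\ref{ass:irr}--\ref{ass:supp} hold and $\|\widehat Q-Q_\beta\|_{\bar\mu,2}=O_p(r_Q)$. In either regime of Theorem~\ref{thm:clt},
\[
\|\widehat\lambda-\lambda_\beta\|_\infty=O_p(n^{-1/2}+\beta r_Q).
\]
\end{proposition}

For independent transitions, which is the case $H=1$, \citet{lu2026} obtain the rate $\{\sqrt{\log n/n}+\beta r_Q\}^{1/2}$. Proposition~\ref{prop:weight} implies that rate, because $\|\widehat\lambda-\lambda_\beta\|_\infty^2\le2B\|\widehat\lambda-\lambda_\beta\|_\infty$.

\section{Discussion}\label{sec:discussion}

The proof keeps the estimated nuisances apart from the dependence in the data. The nuisances enter only through the deterministic bound of Proposition~\ref{prop:expansion}. Mixing enters only through a variance bound for averages of nonrandom functions. This separation is why neither sample splitting nor a distinction between the horizon regimes is needed.

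Like the original theorem, our result concerns a fixed finite MDP, and the constants depend on its size. The quantity $W$ has $|\cX|(|\cS|+1)$ terms for each fold. For growing or continuous state spaces it would have to be replaced by the supremum of an empirical process, and cross-fitting may then be valuable again.

\appendix

\section{Notation Summary}

\begin{center}
\begin{tabular}{@{}ll@{}}
\hline
Symbol & Meaning\\
\hline
$n,\ \Pn,\ \bar P$ & number of transitions $NH$, empirical average, pooled average\\
$F_\beta,\ L_D$ & smoothed Bellman map and its linearizations\\
$\varepsilon,\ \xi,\ \sigma^2$ & Bellman residual, weighted residual $\lambda_\beta\varepsilon$, variance $\bar P\xi^2$\\
$r_k,\ b_k$ & first- and second-order nuisance errors\\
$W$ & total sampling error of the functions in $\cF$\\
\hline
\end{tabular}
\end{center}

\section{Proofs for Section~\ref{sec:bellman}}\label{app:bellman}

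\subsection{Proof of Lemma~\ref{lem:softmax}}

\begin{proof}
For $z\in\RR^{\cA}$, put $p_a=e^{z_a}/\sum_be^{z_b}$, $g(z)=\sum_ap_az_a$ and $u_a=z_a-g(z)$. Then $V_\beta(Q)(s)=g(\beta Q(s,\cdot))/\beta$. From $\partial_bp_a=p_a(\one\{a=b\}-p_b)$ we obtain
\[
\partial_ag=p_a(1+u_a),
\qquad
\partial_a\partial_bg=\one\{a=b\}p_a(2+u_a)-p_ap_b(2+u_a+u_b).
\]
The first formula identifies the derivative as $D_{\beta,Q}$. We have $\sum_ap_au_a=0$. Moreover, $u_a=\log p_a-\sum_bp_b\log p_b$ and the entropy of $p$ is at most $\log|\cA|$, so $\sum_ap_a|u_a|\le2\log|\cA|$. It follows that
\[
\sum_a\partial_ag=1,\qquad\sum_a|\partial_ag|\le C_{\cA},\qquad\sum_{a,b}|\partial_a\partial_bg|\le4+6\log|\cA|.
\]
Thus $D_{\beta,Q}$ is allowable and is $C\beta$-Lipschitz in $Q$. Integrating along the segment from $Q$ to $Q+q$ gives \eqref{eq:lip} and \eqref{eq:taylor}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:bellman}}

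\begin{proof}
The allowable operators form a compact convex set. By Assumption~\ref{ass:id}, the continuous function $(D,\theta)\mapsto\|L_D\theta\|_\infty$ has a positive minimum over allowable $D$ and $\|\theta\|=1$. This gives \eqref{eq:inverse}, and $L_D$ is onto because $\dim\Theta=|\cX|$.

By Lemma~\ref{lem:softmax}, the derivative of $F_\beta$ at any point is $L_D$ for some allowable $D$. By convexity, the same is true of its average along a segment. Hence \eqref{eq:inverse} yields
\begin{equation}\label{eq:expand}
\|\theta-\theta'\|\le C\|F_\beta(\theta)-F_\beta(\theta')\|_\infty,\qquad\theta,\theta'\in\Theta.
\end{equation}
This proves uniqueness. It also shows that the squared Euclidean norm of $F_\beta(\theta)-R^*$ tends to infinity with $\|\theta\|$, and so has a minimizer. At the minimizer, $F_\beta(\theta)-R^*$ is orthogonal to the range of the derivative of $F_\beta$. That range is all of $\RR^{\cX}$, so the minimizer solves \eqref{eq:self}.

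Finally, let $\gamma(s,a)=V^*(s)-Q^*(s,a)$. Since $\pi_{\beta,Q^*}(a\mid s)\le e^{-\beta\gamma(s,a)}$, and each $\gamma(s,a)$ is either zero or at least $\Gamma$,
\[
0\le V^*(s)-V_\beta(Q^*)(s)=\sum_a\pi_{\beta,Q^*}(a\mid s)\gamma(s,a)\le Ce^{-\beta\Gamma}.
\]
Equations \eqref{eq:opt} and \eqref{eq:self} give $F_\beta(Q^*,J^*)-F_\beta(Q_\beta,J_\beta)=P\{V^*-V_\beta(Q^*)\}$. So \eqref{eq:expand} bounds the first two terms of \eqref{eq:bias}. The last display and \eqref{eq:lip} then bound the third.
\end{proof}

\section{Proofs for Section~\ref{sec:inference}}\label{app:inference}

\subsection{Proof of Proposition~\ref{prop:adjoint}}

\begin{proof}
After conditioning on $X$, equation~\eqref{eq:adjoint} reads $\sum_x\bar\mu(x)\lambda_\beta(x)L_{D_\beta}(q,j)(x)=j$. Since $L_{D_\beta}$ is invertible, this holds for all $(q,j)$ if and only if each $\bar\mu(x)\lambda_\beta(x)$ is the $j$-coordinate of $L_{D_\beta}^{-1}\one_x$, where $\one_x$ is the indicator of $x$. Thus $\lambda_\beta$ exists and is unique. It is bounded by \eqref{eq:inverse} and Assumption~\ref{ass:supp}. The residual $\varepsilon$ is bounded by \eqref{eq:bias} and Assumption~\ref{ass:bdd}.

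Let $C_1$ be the constant in \eqref{eq:bias}. Given $X$, the residual $\varepsilon$ differs from $R+V^*(S')$ by a constant plus a variable of absolute value at most $C_1e^{-\beta\Gamma}$. Its conditional standard deviation is therefore at least $\sqrt{v_{\min}^*}-C_1e^{-\beta\Gamma}$. Take $C_0=2C_1^2/\Gamma$, or any positive $C_0$ if $\Gamma=\infty$. For $\beta\ge C_0/v_{\min}^*$, we have $C_1^2e^{-2\beta\Gamma}\le C_1^2/(2\beta\Gamma)\le v_{\min}^*/4$. Hence
\[
\sigma^2\ge\tfrac14v_{\min}^*\,\bar P\lambda_\beta^2\ge\tfrac14v_{\min}^*(\bar P\lambda_\beta)^2=\tfrac14v_{\min}^*.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:expansion}}

\begin{proof}
Fix $k$, and drop this subscript from $j_k$, $q_k$ and $\ell_k$. Assumption~\ref{ass:supp} gives $\|q\|_\infty\le C\|q\|_{\bar\nu,2}$ and $\|\ell\|_\infty\le C\|\ell\|_{\bar\mu,2}$. Define
\[
d(x,s')=j+q(x)-V_\beta(Q_\beta+q)(s')+V_\beta(Q_\beta)(s').
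\]
By \eqref{eq:lip}, $\|d\|_\infty\le C(|j|+\|q\|_\infty)$. The estimated score equals $J_\beta+j+(\lambda_\beta+\ell)(\varepsilon-d)$. Expanding the product gives, at every transition $Z$,
\begin{equation}\label{eq:key}
\varphi_\beta(Z;\widehat J_k,\widehat Q_k,\widehat\lambda_k)-J_\beta-\xi
=\underbrace{\ell\varepsilon-\{\lambda_\beta d-\bar P(\lambda_\beta d)\}}_{\text{centered}}
+\underbrace{\{j-\bar P(\lambda_\beta d)\}-\ell d}_{\text{second order}}.
\end{equation}
Since $\bar P[\one\{X=x\}\varepsilon]=0$, the centered part is a linear combination of the functions $f-\bar Pf$ with $f\in\cF$. The coefficients are $\ell(x)$ and $-\lambda_\beta(x)d(x,s')$, and each is at most $Cr_k$ in absolute value.

For the second-order part, we have $|\ell d|\le Cb_k$. Because $q\in\cQ$, equations \eqref{eq:adjoint} and \eqref{eq:taylor} give
\[
|j-\bar P(\lambda_\beta d)|
=\bigl|\bar P\bigl[\lambda_\beta(X)\{V_\beta(Q_\beta+q)-V_\beta(Q_\beta)-D_\beta q\}(S')\bigr]\bigr|
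\le C\beta\|q\|_\infty^2\le Cb_k.
\]
Now sum \eqref{eq:key} over the transitions in fold $k$ and over $k$, and divide by $n$. The centered parts contribute at most $CW\max_kr_k$, and the second-order parts at most $C\max_kb_k$.
\end{proof}

\subsection{Variance of a Pooled Average}

\begin{lemma}\label{lem:variance}
In either regime of Theorem~\ref{thm:clt}, for every nonrandom bounded function $f$ and every $I\subseteq\{1,\ldots,N\}$,
\[
\EE\biggl[\Bigl(\frac1n\sum_{i\in I}\sum_{t=0}^{H-1}\{f(Z_{i,t})-\bar Pf\}\Bigr)^2\biggr]\le\frac{C\|f\|_\infty^2}{n}.
\]
\end{lemma}

\begin{proof}
Assumption~\ref{ass:mix} also holds in regime~(i), because $\sum_m\alpha_H(m)\le H$. We may assume $\|f\|_\infty\le1$. For $t'\ge t+2$, the variables $Z_t,X_{t+1},X_{t'},Z_{t'}$ form a Markov chain in this order. Therefore
\[
\Cov\bigl(f(Z_t),f(Z_{t'})\bigr)=\Cov\bigl(\EE[f(Z_t)\mid X_{t+1}],\,\EE[f(Z_{t'})\mid X_{t'}]\bigr).
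\]
Each conditional expectation is a linear combination of $|\cX|$ indicators with coefficients in $[-1,1]$. So the covariance is at most $|\cX|^2\alpha_H(t'-t-1)$. There are at most $3H$ pairs with $|t'-t|\le1$, and each has covariance at most one. Hence $\sum_tf(Z_t)$ has variance at most $CH$, and its mean is $H\bar Pf$. Adding the variances of at most $N$ independent trajectories and dividing by $n^2$ proves the claim.
\end{proof}

\subsection{Proof of the Inference Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
In both regimes $n\to\infty$. The functions in $\cF$ are uniformly bounded, so Lemma~\ref{lem:variance} gives $W=O_p(n^{-1/2})$. By Proposition~\ref{prop:expansion}, Assumption~\ref{ass:rate} and the lower bound on $\sigma$,
\[
\sqrt n\,(\widehat J_\beta-J_\beta)/\sigma=T+o_p(1),\qquad\text{where}\quad T=\sqrt n\,\Pn\xi/\sigma.
\]
By \eqref{eq:bias}, replacing $J_\beta$ with $J^*$ changes the left-hand side by at most $C\sqrt n\,e^{-\beta\Gamma}$. Both conclusions therefore follow once we show that $T\xrightarrow{d}N(0,1)$.

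Fix $u\in\RR$, and define
\[
\psi(x)=\EE\bigl[e^{\mathrm iu\xi/(\sigma\sqrt n)}\mid X=x\bigr],
\qquad
v(x)=\EE[\xi^2\mid X=x]/\sigma^2.
\]
Proposition~\ref{prop:adjoint} gives $|\xi|/\sigma\le C$, and $\EE[\xi\mid X]=0$. By Taylor's theorem, $\psi(x)=1-u^2v(x)/(2n)+O(n^{-3/2})$ uniformly in $x$. For large $n$, it follows that $\psi$ does not vanish and that
\[
U:=\prod_{i,t}\frac1{\psi(X_{i,t})}=\exp\Bigl\{\frac{u^2}2\,\Pn v+O(n^{-1/2})\Bigr\},
\]
where the implied constant is nonrandom. Since $0\le v\le C$, the variable $U$ is uniformly bounded. Since $\bar Pv=1$, Lemma~\ref{lem:variance} gives $U\to e^{u^2/2}$ in probability, and hence in $L^1$.

Next write
\[
e^{\mathrm iuT}U=\prod_{i,t}\frac{e^{\mathrm iu\xi(Z_{i,t})/(\sigma\sqrt n)}}{\psi(X_{i,t})},
\]
with the factors ordered by trajectory and then by time. By the Markov property and independence of the trajectories, the factor indexed by $(i,t)$ has conditional mean one given $X_{i,t}$ and all earlier transitions. Integrating out the factors from last to first gives $\EE[e^{\mathrm iuT}U]=1$. Consequently,
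\[
\bigl|e^{u^2/2}\,\EE e^{\mathrm iuT}-1\bigr|\le\EE\bigl|e^{u^2/2}-U\bigr|\longrightarrow0.
\]
Thus $\EE e^{\mathrm iuT}\to e^{-u^2/2}$ for every $u$, and L\'evy's continuity theorem completes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:student}}

\begin{proof}
In the notation of \eqref{eq:key}, $\widehat\xi_{i,t}$ is the value of $(\lambda_\beta+\ell)(\varepsilon-d)$ at $Z_{i,t}$. Hence $|\widehat\xi_{i,t}-\xi(Z_{i,t})|\le C(r_k+r_k^2)$ for $i\in I_k$, and the triangle inequality gives $\widehat\sigma=(\Pn\xi^2)^{1/2}+o_p(1)$. Lemma~\ref{lem:variance} gives $\Pn\xi^2=\sigma^2+o_p(1)$. Since $\sigma$ is bounded away from zero, $\widehat\sigma/\sigma\to1$ in probability, and Slutsky's theorem applies.
\end{proof}

\section{Proof for Section~\ref{sec:nuisance}}

\begin{proof}[Proof of Proposition~\ref{prop:weight}]
Define linear functionals on $\Theta$ by
\[
(M\lambda)(q,j)=\Pn\bigl[\lambda(X)\{j+q(X)-(\widehat Dq)(S')\}\bigr],\qquad e(q,j)=j.
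\]
Since $(\Pn\lambda-1)^2=\sup_j\{2j(\Pn\lambda-1)-j^2\}$, we have $\widehat G(\lambda)=\|M\lambda-e\|_*^2$. Here $\|\cdot\|_*$ is the dual of the norm $(\|q\|_\tau^2+j^2)^{1/2}$ on $\Theta$.

By Lemma~\ref{lem:variance}, the empirical frequencies of $(X,S')$ are within $O_p(n^{-1/2})$ of their values under $\bar P$. By Assumption~\ref{ass:supp}, with probability tending to one, $\|\cdot\|_*$ is therefore within constant factors of a fixed norm. Moreover, $\widehat D$ is allowable, so replacing $\Pn$ by $\bar P$ changes $M$ by $O_p(n^{-1/2})$ in operator norm. The resulting map is $\lambda\mapsto L_{\widehat D}^\top(\bar\mu\lambda)$, whose inverse is bounded by \eqref{eq:inverse} and Assumption~\ref{ass:supp}. Since $\widehat G(\widehat\lambda)\le\widehat G(\lambda_\beta)$, with probability tending to one we obtain
\[
\|\widehat\lambda-\lambda_\beta\|_\infty\le C\|M\widehat\lambda-M\lambda_\beta\|_*\le2C\|M\lambda_\beta-e\|_*.
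\]
By \eqref{eq:adjoint}, replacing $\Pn$ by $\bar P$ and then $\widehat D$ by $D_\beta$ turns $M\lambda_\beta$ into $e$. The first replacement changes it by $O_p(n^{-1/2})$. By Lemma~\ref{lem:softmax}, the second changes it by at most $C\beta\|\widehat Q-Q_\beta\|_\infty=O_p(\beta r_Q)$.
\end{proof}

\end{document}
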